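# The Detection Boundary for Quantile Variable Selection With a Known Covariate Distribution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Quantile screening looks for the predictors on which a given conditional quantile depends. We determine which of them can be detected with error control when the covariate distribution is known and the quantile function is unrestricted. Suppose that the response has conditional densities and that the remaining predictors have an atomless law. At the median, a predictor is detectable if and only if changing it can move the conditional distribution function by more than 1/2. A similar inequality is exact at every quantile level. Inside this boundary no test has power above its size, at any sample size, even in a randomized experiment. Outside it, a single test is valid in finite samples and consistent. For a location effect with normal errors, the boundary at the median is 1.349 standard deviations. We also study quantile functions of $s$ out of $p\ge s^3$ predictors. If they are linear, with independent normal nuisance predictors, the same constant applies when $s\log p/n\to\infty$. If they are arbitrary, with uniform binary predictors and $s\log p=o(2^s)$, a fixed effect strictly inside the boundary takes a sample of order $(2^s s\log p)^{1/2}$.

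**KEYWORDS:** Confounding set; Impossibility theorem; Model-X inference; Quantile partial correlation; Variable selection

## 1. Introduction

In heterogeneous data, a predictor may affect one part of the response distribution and leave another part unchanged. Quantile screening therefore targets the predictors that enter the $\tau$th conditional quantile (He, Wang, and Hong 2013).

Ma, Li, and Tsai (2017) screen for these predictors in a linear model, using the quantile partial correlation (QPCOR) of Li, Li, and Tsai (2015). Since one cannot adjust $X_j$ for all other predictors, they adjust it for previously selected variables and a small *confounding set*, found from the covariates alone. Their statement on selection consistency assumes that irrelevant predictors then have negligible QPCOR. This raises a basic question. Can knowledge of the covariates remove confounding from a quantile?

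For other targets it can. Conditional independence is untestable when the covariate distribution is unknown (Shah and Peters 2020), but it becomes testable when that distribution is known (Candès et al. 2018). Knowledge of the covariate distribution also permits inference on relevance to the conditional mean (Robins and Ritov 1997; Zhang and Janson 2020). Neither result needs a smooth or sparse regression function. For quantiles, existing tests estimate a smooth null quantile function (Volgushev et al. 2013) or aggregate marginal measures (Zhang, Yao, and Shao 2018).

We answer the question in its most favorable form, with the whole covariate distribution known. The answer is a threshold on the size of the effect, and the threshold does not shrink with the sample size.

- Theorem 1 identifies exactly the alternatives against which a valid test can have power, when the other predictors are atomless and the quantile function is unrestricted.
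- Theorem 2 shows that the same constant governs the linear quantile model with normal errors and normal nuisance predictors, once $s\log p\gg n$.
- Theorem 3 gives a selection rule that controls the familywise error and eventually finds every detectable predictor.
- Theorem 4 gives the sample size needed inside the boundary for sparse quantile functions of uniform binary predictors.

We also show that an irrelevant predictor can have QPCOR arbitrarily close to 1/2 in absolute value given a perfect confounding set. Finally, among continuous features of a bounded response, only those equivalent to expectations have no undetectable effects.

Several tools are borrowed. Hiding a mixture in the cells of a fine partition is a standard device in distribution-free inference; see Barber (2020), Shah and Peters (2020), and Lee and Barber (2021). The closest work is that of Medarametla and Candès (2021), who show that distribution-free intervals for the *value* of a conditional median cannot shrink to a point. The value of a conditional mean is similarly out of reach, yet relevance to the mean is testable, so such results do not decide our question. For a binary treatment at the median, our inequality coincides with the condition under which the bounds of Makarov (1982) allow a zero median for the individual treatment effect. To our knowledge, the characterization of testability and the decomposition behind it (Lemma A.2) are new.

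Section 2 defines the boundary and relates it to confounding sets. Section 3 states the main results, and Section 4 gives the procedures. Section 5 contains examples and Section 6 a discussion. Proofs are in the Appendix.

## 2. Quantile Relevance and Confounding Sets

Fix $\tau,\alpha\in(0,1)$ and put $\psi_\tau(u)=\tau-I(u<0)$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. The vector $\mathbf X=(X_1,\dots,X_p)^T$ has a known law $\mu$, and we observe $n$ independent copies of $(\mathbf X,Y)$. Let $\mathcal P$ be the set of laws under which $\mathbf X\sim\mu$ and the following holds.

(C1) Given $\mathbf X=\mathbf x$, the response has a Lebesgue density, with distribution function $F(\cdot\mid\mathbf x)$.

*Quantile relevance.* For $J\subset\{1,\dots,p\}$, let $\mathbf Z$ collect the predictors outside $J$. The hypothesis that $\mathbf X_J$ is irrelevant at level $\tau$ is
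$$\mathcal N_J=\{P\in\mathcal P:\ F(q(\mathbf Z)\mid\mathbf X)=\tau\text{ a.s. for some measurable }q\}.$$
The active set is $\mathcal M_\tau=\{j:P\notin\mathcal N_j\}$.

A null law is *regular* if $q$ is a polynomial and the conditional densities are positive and infinitely differentiable in $y$. A superscript $\circ$ denotes the regular members of a null class. Our main lower bounds require validity only on these laws, so they do not rely on nonunique quantiles.

*The boundary.* Let $F^+(t\mid\mathbf z)$ and $F^-(t\mid\mathbf z)$ be the essential supremum and infimum of $F(t\mid\mathbf X)$ given $\mathbf Z=\mathbf z$. They are measurable, since an essential supremum is a limit of conditional $L_k$ norms. Define
$$\gamma_J(\mathbf z)=\sup_{t\in\mathbb Q}\{\tau F^+(t\mid\mathbf z)-(1-\tau)F^-(t\mid\mathbf z)-\tau^2\},\tag{1}$$
$$\mathcal H_J=\{P\in\mathcal P:\gamma_J(\mathbf Z)\le0\text{ a.s.}\}.$$
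At the median, the defining inequality is $F^+-F^-\le1/2$.

Under $\mathcal N_J$, either $F^+\le\tau$ or $F^-\ge\tau$ at each $t$. Hence $\mathcal N_J\subset\mathcal H_J$.

*Quantile partial correlation.* For $j\notin\mathcal S$, let $t(\mathbf X_{\mathcal S})$ be the population linear quantile regression of $Y$ on $(1,\mathbf X_{\mathcal S})$. Let $e$ be the least squares residual of $X_j$ on the same variables, with $0<Ee^2<\infty$. Then
$$\mathrm{qpcor}_\tau\{Y,X_j\mid\mathbf X_{\mathcal S}\}=\frac{E[\psi_\tau\{Y-t(\mathbf X_{\mathcal S})\}\,e]}{\{\tau(1-\tau)Ee^2\}^{1/2}}.$$
Call $\mathcal S$ a *perfect* confounding set if $X_j$ is independent of the other predictors given $\mathbf X_{\mathcal S}$.

**Proposition 1.** Let $P\in\mathcal N_j$ and let $\mathcal S$ be perfect. Suppose that $t(\mathbf X_{\mathcal S})$ is a conditional $\tau$-quantile of $Y$ given $\mathbf X_{\mathcal S}$, as it is when $\mathcal S=\emptyset$. Then
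$$|\mathrm{qpcor}_\tau\{Y,X_j\mid\mathbf X_{\mathcal S}\}|\le1/2.$$
For every $\tau$, the constant 1/2 is the best possible, even among regular linear quantile models with two independent predictors.

Thus a perfect confounding set limits the spurious QPCOR without removing it. We next show that the same obstruction applies to every statistic.

## 3. Theoretical Properties

We use one condition on the design.

(C2) The law of $\mathbf Z$ has no atoms.

It holds whenever some predictor outside $J$ is continuous. A test is a measurable function $\varphi$ of the sample with values in $[0,1]$.

**Theorem 1.** Let $\mathbf Z'$ be an independent copy of $\mathbf Z$.

(i) If $P\in\mathcal H_J$, then for every $n$ and every test $\varphi$,
$$E_P\varphi\le\sup_{Q\in\mathcal N_J^\circ}E_Q\varphi+\binom n2\Pr(\mathbf Z=\mathbf Z').$$

(ii) There are tests $\varphi_n$, depending only on $\mu$, $J$, $\tau$, and $\alpha$, such that $E_P\varphi_n\le\alpha$ for all $n$ and all $P\in\mathcal H_J$. For every $P\in\mathcal P\setminus\mathcal H_J$, their power tends to one exponentially fast.

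Consequently, under (C2), some test of $\mathcal N_J$ has power above its size at $P\in\mathcal P$ if and only if $P\notin\mathcal H_J$.

*Remark 1.* Part (i) applies to any statistic with values in $[0,1]$. Assume (C2), and let a selection rule $\widehat{\mathcal M}$ control the false discovery rate for $\mathcal M_\tau$ at level $\alpha$ over $\mathcal P$. Then for every $P\in\mathcal H_J$,
$$E_P\frac{|\widehat{\mathcal M}\cap J|}{\max(|\widehat{\mathcal M}|,1)}\le\alpha.$$
The rule must treat the predictors in $J$ as null, even if all of them are relevant.

The boundary has a simple form in location models. For a distribution function $H$ with a positive density, let
$$\Delta_\tau(H)=\inf_{0<u<1}\{H^{-1}(\tau+(1-\tau)u)-H^{-1}(\tau u)\}.$$
This is positive, because the difference is positive and continuous and diverges at both ends. Write $\Delta_\tau=\Delta_\tau(\Phi)$.

**Corollary 1.** Let $Y=h(\mathbf X)+\varepsilon$, where $\varepsilon\sim H$ is independent of $\mathbf X$. Then $P\in\mathcal H_J$ if and only if
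$$\operatorname{ess\,sup}\{h(\mathbf X)\mid\mathbf Z\}-\operatorname{ess\,inf}\{h(\mathbf X)\mid\mathbf Z\}\le\Delta_\tau(H)\quad\text{a.s.}$$

At the median, $\Delta_{1/2}(H)$ is the length of the shortest interval that carries half of the error distribution. In particular, $\Delta_{1/2}=2\Phi^{-1}(3/4)\approx1.349$.

One might hope that linearity of the quantile function removes the boundary. Let $\mathcal L_s\subset\mathcal N_1$ consist of the laws for which $q$ can be taken affine with at most $s$ nonzero slopes. This is the linear quantile model of Ma, Li, and Tsai (2017) with a zero coefficient on $X_1$.

**Theorem 2.** Let $X_2,\dots,X_p$ be independent standard normal variables, independent of $X_1$. Let $P_b$ be the law with $Y=bX_1+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $\mathbf X$. Let $n\to\infty$ with $p\ge s^3$ and $s\log p/n\to\infty$.

(i) Suppose that $X_1$ has a fixed law whose support has diameter $r\in(0,\infty)$. If $|b|r<\Delta_\tau$, every test of level $\alpha$ on $\mathcal L_s^\circ$ has power at most $\alpha+o(1)$ at $P_b$. If $|b|r>\Delta_\tau$, there are tests of level $\alpha$ on all of $\mathcal N_1$ whose power tends to one.

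(ii) Suppose that $X_1\sim N(0,1)$ and $b=b_n$. The first conclusion of (i) holds if $\limsup|b_n|(8\log n)^{1/2}<\Delta_\tau$. The second holds if $\liminf|b_n|(8\log n)^{1/2}>\Delta_\tau$.

If instead $s\log p/n\to0$, then for $X_1$ as in (i) or (ii) and any fixed $b\ne0$, there are tests of $\mathcal L_s$ with size tending to zero and power tending to one.

*Remark 2.* In the same design, the sample covariance of $X_1$ and $Y$ detects a mean effect as soon as $|b_n|\gg n^{-1/2}$. It is valid for any number of other relevant predictors, provided that $E(X_1^2Y^2)$ is bounded. For a quantile, the corresponding threshold is $\Delta_\tau/(8\log n)^{1/2}$.

Testing more levels at once lowers the boundary.

**Proposition 2.** Assume (C2) and fix $K\ge2$. Consider the hypothesis that $\mathbf X_J$ is irrelevant at all of the levels $1/K,\dots,(K-1)/K$. No test, at any sample size, has power above its size at $P\in\mathcal P$ if and only if $F^+(t\mid\mathbf Z)-F^-(t\mid\mathbf Z)\le1/K$ a.s. for all rational $t$.

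The next result explains why means and whole distributions behave differently. It does not use (C1).

**Proposition 3.** Let $\theta$ be a weakly continuous map from the laws on $[0,1]$ to a metric space. Let $X$ be a fair coin with values 0 and 1, independent of $Z\sim U(0,1)$, and let $Y\in[0,1]$. Consider the hypothesis that $\theta\{\operatorname{law}(Y\mid X,Z)\}$ does not depend on $X$. The following are equivalent.

(a) Whenever $\theta(F_0)\ne\theta(F_1)$, some test has power above its size against $\operatorname{law}(Y\mid X,Z)=F_X$.

(b) For some set $\mathcal G$ of continuous functions, $\theta(F_0)=\theta(F_1)$ holds exactly when $\int g\,dF_0=\int g\,dF_1$ for all $g\in\mathcal G$.

## 4. Testing and Selection

### 4.1. A Penalized Quantile Partial Covariance

The boundary is attained by subtracting from a quantile covariance the largest value that an irrelevant predictor could produce. For rational $t$ and measurable $w:\mathbb R^p\to[-1/4,1/4]$, with positive and negative parts $w_\pm$, define
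$$D_J^{w,t}=w(\mathbf X)\psi_\tau(Y-t)-\max\{\tau E(w_+\mid\mathbf Z),\ (1-\tau)E(w_-\mid\mathbf Z)\}.\tag{2}$$
The penalty is computable from $\mu$, and $|D_J^{w,t}|\le1/2$.

Enumerate as $(w_k,t_k)$ all pairs in which $t$ is rational and $w$ is a rational-valued step function on finitely many rational boxes. Put $\omega_k=1/\{k(k+1)\}$. We combine the scores by the product method for bounded means (Waudby-Smith and Ramdas 2024).

**Algorithm 1.**

*Step 1.* For $J=\{j\}$, $j=1,\dots,p$, compute
$$\mathcal E_J=\sum_{k\ge1}\omega_k\prod_{i=1}^n\{1+D_J^{w_k,t_k}(\mathbf X_i,Y_i)\}.$$

*Step 2.* Select $\widehat{\mathcal M}=\{j:\mathcal E_j\ge p/\alpha\}$.

Let $\mathcal D_\tau=\{j:P\notin\mathcal H_j\}$, which is a subset of $\mathcal M_\tau$.

**Theorem 3.** Let $P\in\mathcal P$.

(i) For every $n$, $P(\widehat{\mathcal M}\subset\mathcal D_\tau)\ge1-\alpha$.

(ii) If $j\in\mathcal D_\tau$, some score $D=D_j^{w_k,t_k}$ has $\delta=ED>0$ and $ED^2\le\delta/4$. For any such $k$,
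$$P(j\notin\widehat{\mathcal M})\le\frac{p}{\alpha\omega_k}e^{-n\delta/2}.$$

(iii) If $j\notin\mathcal D_\tau$ and (C2) holds for $J=\{j\}$, every rule with familywise error at most $\alpha$ over $\mathcal P$ selects $j$ with probability at most $\alpha$.

Error control survives truncation of the sum in Step 1. It also survives replacing the list by pairs learned from an independent sample.

### 4.2. Sparse Quantile Functions

Sparsity without linearity permits detection inside the boundary, at an exponential cost. Let the predictors take values in $\{-1,1\}$. Let $\mathcal N_{1,s}\subset\mathcal N_1$ consist of the laws for which $q$ depends on at most $s$ coordinates.

The next test multiplies quantile scores of matched observations, in the spirit of Zheng (1998). It does not use $\mu$ or estimate $q$. Enumerate by $k$ all triples $(d,\mathbf a,t)$ with $d\ge1$, $\mathbf a\in\{-1,1\}^{d-1}$, and $t$ rational. Triples with $d>p$ are skipped.

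**Algorithm 2.**

*Step 1.* For each $k$ and each $\mathcal S\subset\{2,\dots,p\}$ of size $s$, take the observations with $(X_2,\dots,X_d)=\mathbf a$. Using the covariates only, form as many disjoint pairs as possible that agree on $\mathcal S$ and differ in $X_1$. Let $N$ be the number of pairs.

*Step 2.* Let $W$ be the sum of $\psi_\tau(Y_i-t)\psi_\tau(Y_{i'}-t)$ over the pairs $(i,i')$. Declare $\mathcal S$ refuted if, for some $k$,
$$W<-[2N\log\{1/(\alpha\omega_k)\}]^{1/2}.$$

*Step 3.* Reject if every $\mathcal S$ is refuted.

**Theorem 4.** Algorithm 2 has level $\alpha$ on $\mathcal N_{1,s}$, for every $n$ and every design on $\{-1,1\}^p$.

Now let $\mathbf X$ be uniform. Under $P$, let the conditional law of $Y$ be a fixed function of $(X_1,\dots,X_d)$, with positive densities. Suppose that $P\notin\mathcal N_1$ and that $\gamma_1(\mathbf z)<0$ for all $\mathbf z$. Let $s\to\infty$ with $p\ge s^3$ and $s\log p=o(2^s)$, and put
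$$n_*=(2^s s\log p)^{1/2}.$$
There are constants $c,C>0$, depending only on $\tau$ and the fixed conditional law, such that:

(i) if $n\le cn_*$, every test of level $\alpha$ on $\mathcal N_{1,s}^\circ$ has power at most $\alpha+o(1)$ at $P$;

(ii) if $n\ge Cn_*$, the power of Algorithm 2 at $P$ tends to one.

*Remark 3.* In this design, a fixed alternative outside $\mathcal H_1$ needs a sample size that does not depend on $s$ or $p$. Strictly inside $\mathcal H_1$ it needs order $n_*$, and using the covariate distribution saves at most a constant factor.

## 5. Examples

**Example 1 (randomized experiment).** Let a treatment $X_1\in\{0,1\}$ be assigned independently of atomless covariates $\mathbf Z$. Let $Y=\beta X_1+h(\mathbf Z)+\sigma\varepsilon$ with independent standard normal errors. Consider a confidence set for $b$ that has coverage $1-\alpha$ whenever the conditional quantile has the form $bX_1+q(\mathbf Z)$.

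Apply Theorem 1 and Corollary 1 to $Y-bX_1$. The set must contain each $b$ with $|b-\beta|\le\sigma\Delta_\tau$ with probability at least $1-\alpha$. By Fubini's theorem, its expected length is at least $2(1-\alpha)\sigma\Delta_\tau$. For a 95% interval at the median, this exceeds $2.56\sigma$ for every $n$.

**Example 2 (groups).** Let the predictors be independent and uniform on $[0,1]$, and let $Y=\mathbf X^T\boldsymbol\beta+\sigma\varepsilon$ with the same errors. A proper subset $J$ is detectable exactly when $\sum_{j\in J}|\beta_j|>\sigma\Delta_\tau$. A group may therefore be detectable although none of its members is.

**Example 3 (uniformly smooth densities).** Uniform bounds on the null densities do not remove the obstruction. Let $Y=bX_1+\varepsilon$ with $|X_1|\le1$ and independent standard normal errors, and assume (C2). Put $q_0=\Phi^{-1}(\tau)$ and $\eta=|b|^{1/2}\in(0,1]$. Let $\chi$ be a smooth compactly supported function equal to one on $[q_0-1,q_0+1]$. Let $\ell_x$ be the affine function with
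$$\ell_x(q_0\pm\eta)=\pm\{\tau-\Phi(q_0\pm\eta-bx)\}.$$
Both values equal $-\phi(q_0)\eta+O(\eta^2)$, so the coefficients of $\ell_x$ are $O(\eta)$.

For small $b$, the functions $\Phi(y-bx)\pm\chi(y)\ell_x(y)$ are therefore distribution functions. Their densities are uniformly Lipschitz and within a factor of two of $\phi(y-bx)$. Their $\tau$-quantiles are $q_0\pm\eta$, which do not involve $x$, and their average is $\Phi(y-bx)$. By Lemma A.3, a sufficiently small fixed $b$ is undetectable even by tests that are valid only for null densities with these bounds.

## 6. Discussion

Knowledge of the covariate distribution removes confounding from a quantile only up to the boundary (1). Finer conclusions need further assumptions, such as limits on the complexity of the quantile function. Our results are thus compatible with screening theorems that assume sparsity or separation of the QPCORs. They are also compatible with knockoff guarantees, whose null hypothesis is conditional independence.

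Three questions remain open. The first is the exact boundary under prescribed bounds on the null densities, for which Example 3 gives only positivity. The second is the transition in Theorem 2 when $s\log p$ is proportional to $n$. The third is whether the sample size in Theorem 4 can be attained without enumerating supports.

## Appendix

We first give four lemmas. Lemmas A.1–A.3 serve the lower bounds, and Lemma A.4 serves the upper bounds. We write TV for total variation distance.

**Lemma A.1.** Every law in $\mathcal N_J$, $\mathcal L_s$, or $\mathcal N_{1,s}$ is a TV limit of regular laws in the same class. Hence, for each $n$, a test has the same size on the class as on its regular members.

*Proof.* Let $V$ be independent of the data, with a smooth density compactly supported in $(0,1)$. With probability $1-\eta$, move $Y$ away from $q(\mathb Z)$ by the distance $\eta V$. With probability $\eta$, replace $Y$ by a unit-variance normal variable with $\tau$-quantile $q(\mathbf Z)$.

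The new conditional density is positive and smooth, and has the same $q$. It converges to the old one as $\eta\to0$, by continuity of translation in $L_1$. Dominated convergence gives TV convergence of the joint laws.

In the last two classes $q$ is already a polynomial. In the first, the theorems of Lusin and Weierstrass give polynomials $q_k\to q$ in probability. Translate $Y$ by $q_k(\mathbf Z)-q(\mathbf Z)$ and use continuity of translation again. ∎

For $P\in\mathcal P$, define the conditional rank $R=F(Y\mid\mathbf X)$ and
$$U=\frac R\tau\ \text{ if }R\le\tau,\qquad U=\frac{R-\tau}{1-\tau}\ \text{ if }R>\tau.\tag{A.1}$$
Under $P$, the variable $U$ is uniform on $(0,1)$. Moreover, $U$, $I(R\le\tau)$, and $\mathbf X$ are mutually independent.

**Lemma A.2.** Suppose that $\gamma_J(\mathbf Z)\le-\tau(1-\tau)/m$ a.s. for a positive integer $m$. Let $L=\lceil mU\rceil$ and $P_k=P(\cdot\mid L=k)$. Then $P=m^{-1}\sum_{k=1}^mP_k$, and $P_k\in\mathcal N_J$ with
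$$q_k(\mathbf z)=\inf\{t\in\mathbb Q:F^-(t\mid\mathbf z)\ge\tau k/m\}.$$

*Proof.* By independence, $P_k\in\mathcal P$. As $t\to\infty$ we have $F^+\to1$, so the hypothesis gives $\lim F^-\ge\tau(1+1/m)$. As $t\to-\infty$ we have $F^-\to0$. Thus $q_k$ is finite a.s., and it is measurable.

For almost every $\mathbf x$, the bounds $F^-\le F\le F^+$ hold at all rational $t$. For rational $t>q_k$, they give $F(t\mid\mathbf x)\ge\tau k/m$. For rational $t<q_k$, we have $F^-<\tau k/m$, and the hypothesis gives $F^+\le\tau+(1-\tau)(k-1)/m$. By continuity of $F$,
$$\frac{\tau k}m\le F(q_k(\mathbf z)\mid\mathbf x)\le\tau+\frac{(1-\tau)(k-1)}m.$$

On $\{L=k\}$, the rank $R$ is either at most the left side or above the right side, according as $R\le\tau$ or $R>\tau$. So on this event, $\{Y\le q_k(\mathbf Z)\}$ and $\{R\le\tau\}$ agree a.s. The latter has probability $\tau$ given $(\mathbf X,L)$. ∎

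**Lemma A.3.** Let $P=\sum_k\lambda_kP_k$ be a finite mixture of laws with covariate marginal $\mu$. For a measurable labeling $g$, let $Q_g$ have marginal $\mu$ and use the conditional law of $P_{g(\mathbf z)}$ at $\mathbf x$. Then every test satisfies
$$E_P\varphi\le\sup_gE_{Q_g}\varphi+\binom n2\Pr(\mathbf Z=\mathbf Z').$$

*Proof.* Take a finite partition of the space of $\mathbf Z$, and give its cells independent labels with law $(\lambda_k)$. Condition on the sampled covariates. If they fall in distinct cells, their labels are independent, so the responses have the same conditional law as under $P^n$.

Hence the TV distance between $P^n$ and the average of $Q_g^n$ is at most $\binom n2$ times the probability that $\mathbf Z$ and $\mathbf Z'$ share a cell. Along refining partitions that separate points, this probability decreases to $\Pr(\mathbf Z=\mathbf Z')$. ∎

**Lemma A.4.**

(i) If $P\in\mathcal H_J$, every score (2) has nonpositive mean.

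(ii) If $P\in\mathcal P\setminus\mathcal H_J$, some enumerated score has $\delta=ED>0$ and $ED^2\le\delta/4$.

(iii) If a score has these two properties, then $P\{\prod_i(1+D_i)<x\}\le xe^{-n\delta/2}$ for all $x>0$.

*Proof.* (i) Put $u=1-F^-/\tau$ and $v=(F^+-\tau)/(1-\tau)$. Then $u,v\le1$, and $\gamma_J\le0$ gives $u+v\le1$. Hence $u_+ +v_+\le1$. Now
$$E\{w\psi_\tau(Y-t)\mid\mathbf Z\}\le\tau E(w_+\mid\mathbf Z)\,u+(1-\tau)E(w_-\mid\mathbf Z)\,v,$$
which is at most the penalty in (2).

(ii) There are rationals $t,f^-,f^+$ with
$$\kappa=\tau f^+-(1-\tau)f^--\tau^2>0$$
such that, with positive probability, both $F^-(t\mid\mathbf Z)<f^-$ and $F^+(t\mid\mathbf Z)>f^+$. Necessarily $0<f^-<\tau<f^+<1$.

Let $A=\{F(t\mid\mathbf X)<f^-\}$ and $B=\{F(t\mid\mathbf X)>f^+\}$, with conditional probabilities $\pi_A$ and $\pi_B$ given $\mathbf Z$. Take
$$w=\{(1-\tau)\pi_BI_A-\tau\pi_AI_B\}/4.$$
Both terms in the penalty equal $\tau(1-\tau)\pi_A\pi_B/4$. Therefore $ED\ge\kappa E(\pi_A\pi_B)/4>0$.

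The mean of $D$ is Lipschitz in $w\in L_1(\mu)$, so some rational step function also gives a positive mean. Multiplying $w$ by $\lambda>0$ multiplies $D$ by $\lambda$. A small rational $\lambda$ thus gives $ED^2\le ED/4$.

(iii) For $y\ge-1/2$, we have $(1+y)^{-1}\le1-y+2y^2$. Hence $E(1+D)^{-1}\le e^{-\delta/2}$. Apply Markov's inequality to the reciprocal of the product. ∎

**Proof of Theorem 1.** (i) Let $P^{(\eta)}=(1-\eta)P+\eta P'$, where under $P'$ the response is standard normal and independent of $\mathbf X$. Since
$$(2\tau-1)\Phi(t)-\tau^2\le-\min(\tau,1-\tau)^2,$$
the law $P^{(\eta)}$ has $\gamma_J\le-\eta\min(\tau,1-\tau)^2$. By Lemma A.2, it is a finite mixture of null laws.

Each $Q_g$ in Lemma A.3 is then null, with quantile $q_{g(\mathbf z)}(\mathbf z)$. Lemmas A.3 and A.1 give the bound for $P^{(\eta)}$. Let $\eta\to0$ with $n$ fixed.

(ii) Reject when $\mathcal E_J\ge1/\alpha$. On $\mathcal H_J$, Lemma A.4(i) gives $E\mathcal E_J\le1$, so Markov's inequality gives the level. Off $\mathcal H_J$, parts (ii) and (iii) of that lemma bound the type II error by $e^{-n\delta/2}/(\alpha\omega_k)$. ∎

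**Proof of Corollary 1.** Let $h^-$ and $h^+$ be the conditional essential bounds, possibly infinite. Then $F^\pm(t\mid\mathbf z)=H(t-h^\mp)$.

The expression in (1) is positive exactly when some $u\in(0,1)$ satisfies $F^-/\tau<u<(F^+-\tau)/(1-\tau)$. This is equivalent to
$$h^-+H^{-1}(\tau+(1-\tau)u)<t<h^++H^{-1}(\tau u).$$
Such $u$ and rational $t$ exist if and only if $h^+-h^->\Delta_\tau(H)$. ∎

**Proof of Theorem 2.** Steps 1–3 prove the lower bound for any law $P$ with $Y=h(X_1)+\varepsilon$, where $h$ takes values in $[h^-,h^+]$ and $h^+-h^-\le\Delta_\tau-2\delta$ for a fixed $\delta>0$.

*Step 1: an affine separator.* Define
$$A(v)=h^++\Phi^{-1}(\tau\Phi(v)),\qquad B(v)=h^-+\Phi^{-1}(\tau+(1-\tau)\Phi(v)).$$
Then $A+\delta\le B-\delta$. Put $M=\Phi/\phi$. Both $M(v)$ and $vM(v)$ are increasing, because their derivatives are $E(v-\varepsilon)_+/\phi(v)$ and $E(v-\varepsilon)_+^2/\phi(v)$. The function $y(v)=\Phi^{-1}(\tau\Phi(v))$ satisfies $y<v$, and so
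$$y'=\frac{M(y)}{M(v)}\in(0,1),\qquad(\log y')'=\frac{yM(y)-vM(v)}{M(v)}<0.$$
Hence $A$ is concave and 1-Lipschitz. Since $B(v)=h^--\Phi^{-1}((1-\tau)\Phi(-v))$, the function $B$ is convex and 1-Lipschitz. By convex separation, there is an affine $\ell$ with
$$A+\delta\le\ell\le B-\delta.\tag{A.2}$$

*Step 2: null laws.* Choose $s$ disjoint blocks of $K=\lfloor(p-1)/s\rfloor$ indices from $\{2,\dots,p\}$. Let $\mathcal S$ contain one uniformly chosen index from each block, and put $V_{\mathcal S}=s^{-1/2}\sum_{j\in\mathcal S}X_j$.

With $U$ as in (A.1), let $V'=\Phi^{-1}(U)$, $L=\lfloor V'/\delta\rfloor$, and $\pi_l=P(L=l)$. Define
$$\frac{dQ_{\mathcal S}}{dP}=\frac{I(L=\lfloor V_{\mathcal S}/\delta\rfloor)}{\pi_L}.$$
Under $Q_{\mathcal S}$, the law of $(\mathbf X,I(R\le\tau))$ is unchanged, and $|V'-V_{\mathcal S}|\le\delta$.

If $R\le\tau$, then $Y\le A(V')\le\ell(V_{\mathcal S})$ by (A.2). Otherwise $Y\ge B(V')\ge\ell(V_{\mathcal S})$. Since $Y$ has a conditional density, $Q_{\mathcal S}\in\mathcal L_s$.

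*Step 3: indistinguishability.* Let $\Lambda$ be the average over $\mathcal S$ of $dQ_{\mathcal S}^n/dP^n$. Under $P$, the labels $\mathbf L=(L_1,\dots,L_n)$ are independent of the covariates, and $E(\Lambda\mid\mathbf L)=1$.

Gaussian hypercontractivity (Nelson 1973) gives $Ef(V)f(\tilde V)\le\|f\|_{1+\rho}^2$ for jointly normal standard variables with correlation $\rho\in[0,1]$. Hence both variables fall in a given set of probability $\pi$ with probability at most $\pi^{2/(1+\rho)}\le\pi^{2-2\rho}$.

Two independent choices of $\mathcal S$ have overlap $O\sim\mathrm{Bin}(s,1/K)$, and the corresponding correlation is $O/s$. With $T=\sum_i\log(1/\pi_{L_i})$, it follows that
$$E(\Lambda^2\mid\mathbf L)\le E_Oe^{2TO/s}\le\exp(se^{2T/s}/K).$$
The label has finite entropy, so $T=O_P(n)=o_P(s\log p)$. Also $p\to\infty$ and $s/K=O(p^{-1/3})$. The right side therefore tends to one in probability.

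Thus $E(|\Lambda-1|\mid\mathbf L)\to0$ in probability. This quantity is at most 2, so $E|\Lambda-1|\to0$. With Lemma A.1, the power is at most $\alpha+o(1)$.

For (i), take $h(x)=bx$. For (ii), let $h(x)$ be $b_n$ times the value of $x$ clipped at $\pm(2\log n)^{1/2}$. Clipping changes the law of the sample by at most $n\Pr\{|X_1|>(2\log n)^{1/2}\}=o(1)$ in TV.

*Step 4: upper bounds.* In (i), Corollary 1 gives $P_b\notin\mathcal H_1$. The weight constructed in Lemma A.4(ii) depends on $X_1$ alone. After rescaling it, reject when $\prod_i(1+D_i)\ge1/\alpha$. Lemma A.4 gives validity and consistency, whatever $p$ is.

In (ii), suppose first that $b_n>0$. There are $\vartheta\in(0,1)$ and $r>\Delta_\tau$ such that $a_n=\vartheta(2\log n)^{1/2}$ eventually satisfies $2b_na_n\ge r$. By the proof of Corollary 1, some rational $t$ has
$$\kappa=\tau\Phi(t+r/2)-(1-\tau)\Phi(t-r/2)-\tau^2>0.$$
Let $\lambda=\kappa/16$ and $\xi_n=\Phi(-a_n)$, and take
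$$w=\lambda\{(1-\tau)I(X_1>a_n)-\tau I(X_1<-a_n)\}.$$
Then $ED\ge\lambda\kappa\xi_n$ and $ED^2\le4\lambda^2\xi_n\le ED/4$. Since $n\xi_n\to\infty$, Lemma A.4 gives validity and consistency. To cover both signs, average the product with its reflection in $X_1$.

*Step 5: the case $s\log p=o(n)$.* Choose $t$, $c>0$, and sets $A_1,A_2$ of positive probability such that $\Phi(t-bX_1)\le\tau-c$ on $A_1$ and $\Phi(t-bX_1)\ge\tau+c$ on $A_2$. For affine $s$-sparse $q=q(\mathbf Z)$, consider the means of
$$\psi_\tau(Y-q)I(X_1\in A_1,\,q\le t)\quad\text{and}\quad\psi_\tau(Y-q)I(X_1\in A_2,\,q>t).$$
Under a null law, both vanish at the true $q$. Under $P_b$, for every $q$, one of them has absolute value at least $c'=c\min_l\Pr(X_1\in A_l)/2$.

For each support, the sets involved have VC dimension $O(s)$. The VC inequality and a union bound over supports give a uniform sampling error $O_P\{(s\log p/n)^{1/2}\}$, uniformly in the law. It suffices to reject when, for every $q$, one of the two sample means exceeds $c'/2$ in absolute value. ∎

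**Proof of Theorem 3.** For $j\notin\mathcal D_\tau$, Lemma A.4(i) gives $P(\mathcal E_j\ge p/\alpha)\le\alpha/p$. A union bound proves (i). Part (ii) follows from Lemma A.4(ii) and (iii). For (iii), the indicator of selecting $j$ is a level $\alpha$ test of $\mathcal N_j$, so Theorem 1(i) applies. ∎

**Proof of Theorem 4.** *Level.* Take a set $\mathcal S$ containing the coordinates on which $q$ depends. The two members of a pair have the same value of $q$. Given the covariates, their scores therefore have means that are both nonnegative or both nonpositive.

The terms of $W$ are thus conditionally independent, bounded by one in absolute value, and have nonnegative means. By Hoeffding's inequality, this $\mathcal S$ is refuted with probability at most $\sum_k\alpha\omega_k\le\alpha$.

*Part (i).* We use a second moment argument, as in Paninski (2008). Since $\gamma_1$ takes finitely many values, Lemma A.2 applies with a fixed $m$. Its functions $q_k$ depend only on $X_2,\dots,X_d$.

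Put $s'=s-d+1$. Choose a uniform subset $\mathcal S\subset\{d+1,\dots,p\}$ of size $s'$, and a uniform function $g:\{-1,1\}^{\mathcal S}\to\{1,\dots,m\}$. The law with density $mI\{L=g(\mathbf X_{\mathcal S})\}$ relative to $P$ belongs to $\mathcal N_{1,s}$.

Take two independent choices whose sets overlap in $l$ coordinates. The $L_2(P)$ inner product of their densities is $1+\Gamma$, where
$$\Gamma=m2^{-l}\sum_{\mathbf u\in\{-1,1\}^l}\mathbf a_{\mathbf u}^T\mathbf b_{\mathbf u}.$$
Here $\mathbf a_{\mathbf u}\in\mathbb R^m$ lists the frequencies of the values of $g$, minus $1/m$, among the $2^{s'-l}$ inputs that equal $\mathbf u$ on the overlap. The vector $\mathbf b_{\mathbf u}$ is defined likewise from the second function.

Given the two sets, all these vectors are independent. By Hoeffding's lemma, each satisfies $Ee^{\mathbf v^T\mathbf a}\le e^{\sigma^2\|\mathbf v\|^2/2}$ with $\sigma^2=2^{l-s'}$. Applying this twice, the second time after Gaussian integration, gives
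$$Ee^{\lambda\mathbf a^T\mathbf b}\le Ee^{\lambda^2\sigma^2\|\mathbf b\|^2/2}\le(1-\lambda^2\sigma^4)^{-m/2}.$$
For $\lambda=nm2^{-l}$, we have $\lambda\sigma^2=nm2^{-s'}\to0$. So eventually
$$E\{(1+\Gamma)^n\mid l\}\le E(e^{n\Gamma}\mid l)\le\exp(m^3n^22^{l-2s'}).$$

For $l=0$, the bound tends to one. For $l\ge1$, we have $2^{l-s'}\le l/s'$. With $c^2=1/(6m^32^d)$ and $s\ge2d$, the bound is then at most $p^{l/6}$. The overlap equals $l$ with probability at most $\{s^2/(p-d)\}^l\le(2p^{-1/3})^l$.

The mixture likelihood ratio therefore has second moment at most
$$1+o(1)+\sum_{l\ge1}(2p^{-1/6})^l=1+o(1).$$
Its TV distance from $P^n$ tends to zero, and Lemma A.1 completes the proof of (i).

*Part (ii).* Under $P$, the conditional quantiles are unique, and for some value $\mathbf a$ of $(X_2,\dots,X_d)$ they differ between $X_1=1$ and $X_1=-1$. Choose a rational $t$ strictly between them. For this triple, each term of $W$ has conditional mean $-\delta$, for a fixed $\delta\in(0,1)$.

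Let $\nu=\lceil16n_*/\delta\rceil$, which is $o(2^s)$. If $C$ is large, then with probability tending to one there are at least $\nu$ observations with pattern $\mathbf a$ for each sign of $X_1$. Condition on the first $d$ predictors and on this event, and fix $\mathcal S$. The observations fall independently and uniformly into between $2^{s-d}$ and $2^s$ cells.

Each of the first $\nu$ observations with $X_1=1$ enters a new cell with probability at least 1/2. By the binomial Chernoff bound, they occupy at least $\nu/4$ cells, except with probability $e^{-\nu/16}$.

While fewer than $\nu/8$ of these cells are matched, each observation with $X_1=-1$ matches a further one with probability at least $\nu/(8\cdot2^s)$. Using $\nu$ such observations, a second Chernoff bound gives
$$N\ge\frac{\nu^2}{16\cdot2^s}\ge16\delta^{-2}s\log p.$$
The total failure probability of the two steps is at most $2\exp\{-\nu^2/(64\cdot2^s)\}\le2p^{-4s}$.

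Given such covariates, Hoeffding's inequality gives $W\le-\delta N/2$, except with probability $e^{-\delta^2N/8}\le p^{-2s}$. For large $s$, this refutes $\mathcal S$. A union bound over the at most $p^s$ sets completes the proof. ∎

**Proof of Proposition 1.** Write $t=t(\mathbf X_{\mathcal S})$ and $G=\Pr\{q(\mathbf Z)\le t\mid\mathbf X_{\mathcal S}\}$. Under the null,
$$\tau I(q\le t)\le F(t\mid\mathbf X)\le\tau+(1-\tau)I(q\le t).$$
Since $\mathcal S$ is perfect, $\bar F=\Pr(Y\le t\mid X_j,\mathbf X_{\mathcal S})$ satisfies
$$-\tau(1-G)\le\bar F-\tau\le(1-\tau)G.$$
Also $E(\bar F\mid\mathbf X_{\mathcal S})=\tau$. A centered variable in $[-a,b]$ has variance at most $ab$, so $E(\bar F-\tau)^2\le\tau(1-\tau)/4$. The numerator of the QPCOR is $E\{(\tau-\bar F)e\}$, and the Cauchy–Schwarz inequality gives the bound.

For sharpness, let $X_1\sim\mathrm{Bernoulli}(\tau)$, let $X_2$ be uniform on $\{-1,1\}$, and let $V\sim U(0,1)$, all independent. Put
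$$Y=\begin{cases}X_2-X_1-V&\text{with probability }\tau,\\X_2+1-X_1+V&\text{with probability }1-\tau.\end{cases}$$
Then $F(X_2\mid\mathbf X)=\tau$ and $\Pr(Y\le0\mid X_1)=(\tau+X_1)/2$. The unique marginal $\tau$-quantile is zero, and the QPCOR of $X_1$ given the empty set is $-1/2$. The regular approximations in Lemma A.1 keep $q=X_2$. Their marginal quantiles converge to zero, so their QPCORs converge to $-1/2$. ∎

**Proof of Proposition 2.** Suppose that the inequality holds. Mixing with weight $1/m$ as in Theorem 1 gives $F^+-F^-\le(1-1/m)/K$. Replace $U$ in Lemma A.2 by the fractional part of $KR$. For $1\le l<K$, put
$$q_{lk}(\mathbf z)=\inf\{t\in\mathbb Q:F^-(t\mid\mathbf z)\ge(l-1+k/m)/K\}.$$
This is finite, because $\lim_{t\to\infty}F^->1-1/K$. As in that lemma,
$$l-1+k/m\le KF(q_{lk}(\mathbf z)\mid\mathbf x)\le l+(k-1)/m.$$
Hence $P_k(Y\le q_{lk}(\mathbf Z)\mid\mathbf X)=l/K$ for every $l$. Apply Lemma A.3 and let $m\to\infty$.

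Conversely, under the null, $F^-$ and $F^+$ lie in a common interval $[(l-1)/K,l/K]$. If $P$ violates the inequality, choose $t$, $A$, and $B$ as in Lemma A.4(ii), now with $f^+-f^->1/K$. The bounded score
$$(\pi_AI_B-\pi_BI_A)I(Y\le t)-\pi_A\pi_B/K$$
has nonpositive mean under the null and positive mean under $P$. Hoeffding's inequality gives a valid and consistent test. ∎

**Proof of Proposition 3.** Assume (b), and choose $g\in\mathcal G$ that separates $F_0$ from $F_1$. The bounded score $(2X-1)g(Y)$ has mean zero under the null and nonzero mean under the alternative. This gives (a).

Assume (a), and write $F\sim F'$ when $\theta(F)=\theta(F')$. This is a closed equivalence relation. Suppose that $F\sim F'$, and let $G$ be any law. The pair
$$(\lambda F+(1-\lambda)G,\ \lambda F'+(1-\lambda)G)$$
is a mixture of the null pairs $(F,F')$ and $(G,G)$. By Lemma A.3, no test has power above its size against it. By (a), its two members are equivalent.

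We now use the representation theorem of Dubra, Maccheroni, and Ok (2004). It concerns a reflexive, transitive, weakly closed relation on the laws on a compact metric space that is preserved by mixing both sides with a common law. The theorem states that such a relation has the form "$\int g\,dF\ge\int g\,dF'$ for all $g\in\mathcal G$" for a set $\mathcal G$ of continuous functions. Since $\sim$ is symmetric, the inequalities are equalities, which is (b). ∎
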